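# Does Faster Imitation Flatten the Curve? Wave Monotonicity and the Fast Limit of SIS–Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the speed of imitation shapes infection waves in the SIS model with replicator dynamics of Satapathi, Dhar, Hota and Srivastava. We work in the regime where infected individuals are protected and the stable equilibrium has partial protection among susceptibles. For an outbreak that starts from a sufficiently small prevalence, we show that faster imitation strictly raises every peak and strictly deepens every trough after the first peak. This holds over the whole range of speeds at which the equilibrium is a focus. We then let the imitation timescale $\epsilon$ tend to zero, from a fixed interior state whose prevalence differs from the endemic level. The limit is not the switched system used in earlier work, but a relay driven by accumulated prevalence. The largest error of this limit over all time is $C_*\epsilon^{2/5}+O(\epsilon^{1/2})$, where $C_*$ is explicit and independent of the initial state. Finally, for small $\epsilon$, we determine the size of every wave up to constant factors.

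## I. Introduction

During an outbreak, people often decide whether to wear a mask or limit their contacts by copying those who seem to fare better. The replicator equation is the standard description of such imitation [1], [2]. It has been coupled with epidemic models to study vaccination [3], spontaneous distancing [4] and recurrent outbreaks [5]. These models contain a parameter for the speed of imitation. It does not move the equilibria, but one might expect a population that adapts quickly to suffer smaller waves.

Satapathi, Dhar, Hota and Srivastava [6] coupled the susceptible-infected-susceptible (SIS) model with replicator dynamics for partially effective protection, and classified its equilibria. For fast imitation they proposed a reduced model in which all susceptibles are protected exactly when prevalence exceeds a threshold. This reduction was developed as a differential inclusion in [7] and extended to networks in [8]. In the homogeneous model, its solutions stop at the threshold whenever protection is partial at equilibrium. Yet the simulations in [6] oscillate more as imitation becomes faster. This raises our question: *does faster imitation make the waves smaller or larger, and what do they become at infinite speed?*

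The closest results come from geometric singular perturbation theory. Schecter [9] used the entry-exit function to locate the delayed behavioral switches in the SIR model of [4]. Della Marca, d'Onofrio, Sensi and Sottile [10] applied it to a vaccination game and compared the outcome with a quasi-steady-state approximation. The delay mechanism in this paper is the one identified in those works. An entry-exit calculation follows a fixed number of switches as $\epsilon\to0$. It does not compare two finite speeds, and it does not control the unbounded number of switches that occur here. The slowly shrinking oscillations of our limit system are of a classical type in relay theory [11], [12].

We first compare finite speeds. We find a quantity that increases along every trajectory and whose sign, at each peak or trough, determines how that extremum responds to the imitation speed. It shows that faster imitation enlarges all waves of a small outbreak from the first peak onward, and all sufficiently late waves from other initial states (Proposition 1).

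We then turn to infinite speed. We describe the limit (Proposition 2) and prove convergence to it uniformly on $[0,\infty)$, with the exact rate and constant (Proposition 3). The proof follows on the order of $\epsilon^{-2/5}$ consecutive switches. We also show that, for a time of order $\ln(1/\epsilon)$, the waves decay at only two thirds of the rate given by linearization (Proposition 4). To our knowledge, Propositions 1, 3 and 4 have no counterpart in the literature on epidemics with imitation.

## II. Coupled SIS Epidemic and Imitation Model

Let $y$ be the infected fraction. Let $z$ and $z_I$ be the unprotected fractions among susceptible and infected individuals. With $b(z_I):=\beta_uz_I+\beta_p(1-z_I)$, the model of [6] is
$$
\begin{aligned}
\dot y&=\big[(1-y)(z+\alpha(1-z))\,b(z_I)-\gamma\big]y,\\
\epsilon\dot z&=z(1-z)\big[c_P-L(1-\alpha)\,b(z_I)\,y\big],\\
\epsilon\dot z_I&=z_I(1-z_I)(c_{\mathtt{IP}}-c_{\mathtt{IU}}).
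\end{aligned}\tag{1}
$$
Here $\beta_u>\beta_p>0$ are the transmission rates of unprotected and protected infected individuals, and $\gamma>0$ is the recovery rate. Protection multiplies a susceptible's risk by $\alpha\in(0,1)$ and costs $c_P>0$, while infection costs $L>0$. The costs of infected individuals satisfy $c_{\mathtt{IU}}>c_{\mathtt{IP}}$. The speed of imitation is $1/\epsilon$.

Set $B:=(1-\alpha)\beta_p$, $k:=LB$, and
$$
y_u:=1-\frac{\gamma}{\beta_p},\qquad y_p:=1-\frac{\gamma}{\alpha\beta_p},\qquad y^*:=\frac{c_P}{k},\qquad z^*:=\frac1B\Big[\frac{\gamma}{1-y^*}-\alpha\beta_p\Big].
$$

**Standing assumptions.** We assume $y_p<y^*<y_u$. This is the regime in which $\mathbf{E3}=(y^*,z^*,0)$ has $z^*\in(0,1)$ and is the stable equilibrium [6]. The initial state does not depend on $\epsilon$ and satisfies $(y_0,z_0)\in(0,1)^2$ and $y_0\ne y^*$. As in the equilibrium analysis of [6], we work on the attracting invariant face $z_I=0$. Proposition 3 allows any $z_I(0)\in[0,1)$.

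We use the constants
$$
\eta:=\frac\epsilon k,\quad m:=y^*(1-y^*),\quad \mu:=mB,\quad \lambda:=\frac{\gamma y^*}{1-y^*},\quad \epsilon_c:=\frac{4k\mu z^*(1-z^*)}{\lambda^2}.
$$
Let $p:=\ln\frac y{1-y}$, $v:=\ln\frac z{1-z}$ and $h:=y-y^*$. Write $z=\sigma(v)$ for the logistic function, and let $p^*,v^*$ be the equilibrium values. On $z_I=0$, system (1) becomes
$$
\dot p=B(z-z^*)-F,\qquad \eta\dot v=-h,\qquad F:=\gamma(e^p-e^{p^*}).\tag{2}
$$
Note that $F$ has the sign of $h$. We also use the relative entropies familiar from evolutionary game theory [1]:
$$
H:=y^*\ln\frac{y^*}{y}+(1-y^*)\ln\frac{1-y^*}{1-y},\qquad K:=z^*\ln\frac{z^*}{z}+(1-z^*)\ln\frac{1-z^*}{1-z}.
$$

**Lemma 1 (Convergence and waves).** *The function $V:=H+\eta BK$ satisfies $\dot V=-hF\le0$, and the trajectory converges to $\mathbf{E3}$. Each zero of $\dot y$ is a nondegenerate peak above $y^*$ or a nondegenerate trough below $y^*$. For $\epsilon<\epsilon_c$ there are infinitely many positive zeros $T_1<T_2<\cdots$, and each depends smoothly on $\epsilon$.*

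*Proof.* The formula for $\dot V$ follows from $dH/dp=h$ and $dK/dv=z-z^*$. Since $V$ is proper in $(p,v)$, LaSalle's principle gives convergence. Where $\dot p=0$, we have $\ddot p=-Bz(1-z)h/\eta$, and $h\ne0$ because the trajectory is not stationary.

The characteristic polynomial of (2) at equilibrium is $s^2+\lambda s+\mu z^*(1-z^*)/\eta$. Its roots are nonreal exactly when $\epsilon<\epsilon_c$. A $C^2$ vector field is $C^1$-conjugate to its linearization near a hyperbolic sink [13]. Hence, for $\epsilon<\epsilon_c$,
$$
h(t)=e^{-\lambda t/2}\big(c\cos(\omega t+\varphi)+o(1)\big),\qquad c,\omega\neq0,\tag{3}
$$
which gives infinitely many extrema. The zeros of $\dot p$ are simple and $\dot p(0)$ does not depend on $\epsilon$. The implicit function theorem therefore gives smoothness and preserves their numbering. ∎

## III. Monotonicity of the Waves in the Imitation Speed

For $\epsilon<\epsilon_c$, define the size of the $n$-th wave by
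$$A_n(\epsilon):=|y(T_n)-y^*|.$$
Thus $A_n'(\epsilon)<0$ means that faster imitation makes this peak higher or this trough deeper.

**Proposition 1 (Faster imitation enlarges the waves).** *Under the standing assumptions:*

*(i) If $A_n'(\epsilon)\le0$ at some $\epsilon<\epsilon_c$, then $A_j'(\epsilon)<0$ for every $j>n$.*

*(ii) If $\dot y(0)(z_0-z^*)\le0$, and in particular if $z_0=z^*$, then $A_n'<0$ on $(0,\epsilon_c)$ for every $n$.*

*(iii) For every $z_0$ there is $\bar y>0$ such that, if $y_0<\bar y$, then $A_n'<0$ on $(0,\epsilon_c)$ for the first peak and every later extremum. Moreover, the first peak tends to $y_u$ as $y_0\to0$, uniformly in $\epsilon\in(0,\epsilon_c)$.*

*(iv) For every initial state and every $\bar\epsilon<\epsilon_c$, there is $n_0$ such that $A_n'<0$ on $(0,\bar\epsilon\,]$ for all $n\ge n_0$.*

All four propositions are proved in the Appendix. The argument for Proposition 1 is in the spirit of rotated vector fields [14], although (2) is not a rotated family in these coordinates.

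Part (ii) covers a shock to prevalence in a population at equilibrium. Part (iii) covers the arrival of a new disease. There the first peak comes close to $y_u$, which is the endemic level when no susceptible is protected. While prevalence is low, protection does not pay, and faster imitators abandon it more thoroughly. The proposition shows that this loss outweighs their faster return to protection.

*Remark 1.* Some condition on the initial state is needed for the first wave. If $y_0>y^*$ and $\dot y(0)>0$, then $\dot p>0>\dot v$ on $[0,T_1)$, and formula (10) below gives $A_1'>0$. Faster imitation thus lowers the first peak when prevalence starts above $y^*$ and is rising.

## IV. The Dynamics under Fast Imitation

### A. The limit system

The reduced model of [6], [7] sets $z=1$ when $y<y^*$ and $z=0$ when $y>y^*$. To find the actual limit, put $w:=\eta v$. Then $\dot w=y^*-y$, $z=\sigma(w/\eta)$ and $w(0)=O(\epsilon)$. This leads to the relay system
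$$
\dot y=\begin{cases}\beta_p\,y(y_u-y),&w>0,\\ \alpha\beta_p\,y(y_p-y),&w<0,\end{cases}\qquad \dot w=y^*-y,\qquad (y,w)(0)=(y_0,0).\tag{4}
$$
Behavior now switches when the *time average* of prevalence crosses $y^*$. Denote the solution by $(y^0,w^0)$, and let
$$\nu:=\frac{\lambda}{3\mu z^*(1-z^*)}.$$

**Proposition 2 (Waves at infinite speed).** *The solution of (4) exists for all $t\ge0$, and $w^0$ vanishes at times $0=t_0<t_1<\cdots$. The values $Y_n:=y^0(t_n)$ alternate about $y^*$, and $y^0$ is monotone between them. In addition:*

*(i) If $Y_n<y^*$, then $Y_{n+1}$ is the unique point of $(y^*,y_u)$ with*
$$Y_{n+1}^{\,y^*}(y_u-Y_{n+1})^{y_u-y^*}=Y_n^{\,y^*}(y_u-Y_n)^{y_u-y^*}.\tag{5}$$

*(ii) If $Y_n>y^*$, then $Y_{n+1}$ is the unique point of $(\max\{0,y_p\},y^*)$ with*
$$\int_{Y_{n+1}}^{Y_n}\frac{y-y^*}{y(y-y_p)}\,dy=0.\tag{6}$$

*(iii) As $n\to\infty$, $|Y_n-y^*|\sim1/(\nu n)$ and $t_n=(3/\lambda)\ln n+O(1)$.*

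Relations (5) and (6) are the entry-exit relations of this model, in the sense of [9].

### B. Uniform approximation and damping

Let $y^\epsilon$ denote the prevalence in (1).

**Proposition 3 (Exact rate of approximation).** *Under the standing assumptions, with any fixed $z_I(0)\in[0,1)$,*
$$
\sup_{t\ge0}|y^\epsilon(t)-y^0(t)|=C_*\,\epsilon^{2/5}+O(\epsilon^{1/2})\qquad(\epsilon\to0),\tag{7}
$$
*where*
$$
C_*=2\left[\frac{\pi^2\mu^3\,z^*(1-z^*)\max\{z^*,1-z^*\}}{10\,\lambda k^2}\right]^{1/5}.\tag{8}
$$
*Only the constant in the remainder depends on the initial state.*

The exponent comes from a loss of phase. The $n$-th wave of (1) lags behind that of (4) by a time of order $\epsilon^2n^4$, while its size and duration are of order $1/n$. The error is largest when the lag first aligns a peak with a trough, which happens at $n$ of order $\epsilon^{-2/5}$.

In particular, the switched model gives the correct limit until prevalence first reaches $y^*$, and it has the correct final state, but it misses every wave in between. Table I compares the two descriptions.

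**Table I.** Two descriptions of fast imitation, for $y_0<y^*$.

| | Switched model [6], [7] | Relay system (4) |
|---|---|---|
| Behavior is set by | current prevalence | average past prevalence |
| Highest prevalence | $y^*$ | $Y_1\in(y^*,y_u)$ |
| Approach to $y^*$ | monotone, in finite time | waves of size $\sim1/(\nu n)$ |
| Uniform distance from $y^\epsilon$ | does not tend to $0$ | $\sim C_*\epsilon^{2/5}$ |

The waves of (4) decay at rate $\lambda/3$, whereas (3) gives the rate $\lambda/2$ for every $\epsilon\in(0,\epsilon_c)$. The next result connects these rates.

**Proposition 4 (Two-stage damping).** *Let*
$$g_\epsilon(t):=\min\big\{e^{-\lambda t/3},\ \epsilon^{-1/4}e^{-\lambda t/2}\big\}.$$
*Under the standing assumptions, there are $\epsilon_0,c,C>0$, depending on the parameters and the initial state, such that for all $\epsilon<\epsilon_0$, $t\ge0$ and $n\ge1$,*
$$
|y^\epsilon(t)-y^*|\le Cg_\epsilon(t),\qquad c\,g_\epsilon(T_n)\le A_n(\epsilon)\le C\,g_\epsilon(T_n).\tag{9}
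$$

The linearized rate therefore takes over only at time $\frac{3}{2\lambda}\ln\frac1\epsilon+O(1)$, when the waves have shrunk to order $\sqrt\epsilon$.

*Remark 2.* The variable $w$ acts as an integral controller, and the usual balance identity for such controllers has a consequence for policy. Suppose that a temporary measure replaces $\beta_p$ by $(1-u(t))\beta_p$ in both transmission and payoffs, where $u$ is piecewise continuous, has compact support and takes values in $[0,1]$. The resulting prevalence $\tilde y$ obeys $\dot{\tilde w}=y^*-(1-u)\tilde y$. The trajectories with and without the measure have the same initial state and the same limit, so
$$\int_0^\infty(\tilde y-y)\,dt=\int_0^\infty u\tilde y\,dt.$$
New infections occur at rate $\dot y+\gamma y$. In this regime of the model, the measure therefore *adds* $\gamma\int_0^\infty u\tilde y\,dt$ infections per capita in total, for every $\epsilon>0$.

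### C. Example

Take the values used in [6]: $c_P=1$, $\alpha=0.5$, $L=80$, $\beta_p=0.15$ and $\gamma=0.1$. Then
$$
y^*=\tfrac16,\quad y_u=\tfrac13,\quad z^*=0.6,\quad \lambda=0.02,\quad \nu=\tfrac83,\quad \epsilon_c=150,\quad C_*\approx0.09.
$$
The range $(0,\epsilon_c)$ contains all the values $\epsilon\in(0,1]$ considered there. Relation (5) reduces to $Y_1=\frac13-y_0$. An outbreak starting at prevalence $1\%$ thus peaks at $32.3\%$ under infinitely fast imitation, while the switched model predicts $16.7\%$.

## V. Conclusions

In the partial-protection regime of the SIS–replicator model, faster imitation does not flatten the curve of a small outbreak. Throughout the oscillatory range of speeds, it raises every peak. The infinitely fast limit retains a memory of past prevalence, and it approximates the coupled system for all time with an error asymptotic to $C_*\epsilon^{2/5}$. These conclusions use the fact that under pure imitation a nearly abandoned behavior is slow to return. How much spontaneous adoption of protection is needed to reverse them remains open.

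## Appendix

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the parameters and the initial state, but not on $\epsilon$, $n$ or $t$. The symbol $O(\epsilon^\infty)$ means $O(\epsilon^j)$ for every $j$. Part (iv) of Proposition 1 uses Propositions 2 and 3, whose proofs are independent of it.

### Proof of Proposition 1

Let $p_1:=-\epsilon\,\partial_\epsilon p$ and $v_1:=-\epsilon\,\partial_\epsilon v$. Both vanish at $t=0$, and (2) gives
$$
\dot p_1=Bz(1-z)v_1-\gamma e^pp_1,\qquad \dot v_1=-y(1-y)p_1/\eta+\dot v.
$$
Define
$$\Lambda(t):=\int_0^t\gamma e^{p}\,ds,\qquad M:=e^\Lambda\dot p,\qquad \Delta:=e^\Lambda(\dot p\,v_1-\dot v\,p_1).$$
Differentiation gives $\dot M=Be^\Lambda\dot z$ and $\dot\Delta=M\dot v$. At $T_n$ we have $\dot p=0$, so $\Delta=e^\Lambda hp_1/\eta$ and $-\epsilon A_n'=\operatorname{sgn}(h)\,y(1-y)p_1$. Therefore
$$
\operatorname{sgn}(-A_n')=\operatorname{sgn}\Delta(T_n),\qquad \Delta(t)=\int_0^tM\dot v\,ds.\tag{10}
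$$

The integrand in (10) changes sign, so we correct $\Delta$ by a term that vanishes at the extrema. Let
$$
\psi:=\frac{K}{z-z^*},\qquad \chi:=\frac{z(1-z)K}{(z-z^*)^2},\qquad \Gamma:=\Delta-M\psi.
$$
The functions $\psi$ and $\chi$ extend smoothly to $z=z^*$, with values $0$ and $1/2$. We have $\chi>0$, $d\psi/dv=1-\chi$, and $z(1-z)\psi=\chi\,(z-z^*)$. Hence
$$
\dot\Gamma=M\chi\dot v-Be^\Lambda\chi\,(z-z^*)\dot v=-e^\Lambda\chi F\dot v=\frac{e^\Lambda\chi\,hF}{\eta}\ \ge0.\tag{11}
$$
The zeros of $h$ are isolated, so $\Gamma$ is strictly increasing. Also $\Gamma(T_n)=\Delta(T_n)$ and $\Gamma(0)=-\dot p(0)\psi(z_0)$.

**Parts (i) and (ii).** These follow from (10) and the strict increase of $\Gamma$, since $\psi$ has the sign of $z-z^*$.

**Part (iii).** Let $y_0<y^*/2$ and $v_0:=v(0)$. Let $t_c$ be the first time at which $y=y^*$, and let $T>t_c$ be the time of the first peak. Then $v$ increases on $[0,t_c]$. On $[t_c,T]$, $v$ decreases and $y$ increases.

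We first show that $z(T)\to1$ and $y(T)\to y_u$ as $y_0\to0$, uniformly in $\epsilon<\epsilon_c$. The two statements are equivalent, because $B(z-z^*)=F$ at time $T$ and $B(1-z^*)$ is the value of $F$ at $y_u$. The same relations give $y(T)<y_u$.

Since $\dot y\le\beta_py$, we have $y\le y^*/2$ up to time $t_*:=\beta_p^{-1}\ln(y^*/(2y_0))$. Hence $\eta(v(t_c)-v_0)\ge y^*t_*/2$. Since $\eta\dot v\ge-1$, it follows that
$$
v\ge\bar v:=v_0+\frac{ky^*t_*}{4\epsilon_c}\qquad\text{on } I:=[t_c,\ t_c+y^*t_*/4].
$$
If $T\in I$, then $z(T)\ge\sigma(\bar v)$, and this bound tends to $1$. Otherwise, compare $y$ on $I$ with the logistic solution that starts at $y^*$ and has $z$ frozen at $\sigma(\bar v)$. Its value after time $y^*t_*/4$ is a lower bound for $y(T)$ and tends to $y_u$. Neither bound depends on $\epsilon$, which proves the claim.

In particular, $v(T)\ge v_0$ for small $y_0$. Integrating (10) by parts and using $M(T)=0$ gives
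$$
\Delta(T)=-B\int_0^Te^\Lambda(v-v_0)\dot z\,dt.
$$
The contribution of $[0,t_c]$ is at least
$$
-Be^{\Lambda(t_c)}\int_{z_0}^1\Big(\ln\frac z{1-z}-v_0\Big)dz=Be^{\Lambda(t_c)}\ln z_0.
$$
On $[t_c,T]$ we have $\dot M\le0$ and $v\ge v(T)$, so this interval contributes at least $(v(T)-v_0)M(t_c)$. Now $M(t_c)=Be^{\Lambda(t_c)}(z(t_c)-z^*)$ and $z(t_c)\ge z(T)$. Therefore
$$
\Delta(T)\ge Be^{\Lambda(t_c)}\big[(v(T)-v_0)(z(T)-z^*)+\ln z_0\big].
$$
The bracket tends to $+\infty$ as $y_0\to0$, uniformly in $\epsilon<\epsilon_c$. This settles the first peak, and (i) settles the later extrema.

**Part (iv).** Fix $\epsilon<\epsilon_c$. By (3), $\Lambda(t)-\lambda t$ converges and $\int_0^\infty e^{\lambda t}h^2\,dt=\infty$. Since $\chi\to1/2$, (11) gives $\Gamma\to\infty$. Thus the open sets $\mathcal O_n:=\{\epsilon<\epsilon_c:\Gamma(T_n)>0\}$ increase with $n$ and cover $(0,\epsilon_c)$. By compactness, it suffices to show that one of them contains all small $\epsilon$.

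By Proposition 3, $(y,w)\to(y^0,w^0)$ uniformly on bounded intervals. The function $w^0$ changes sign at each $t_j$, $j\ge1$. Hence, for small $\epsilon$, $v=w/\eta$ traverses $[-1,1]$ arbitrarily close to time $t_j$. Since $\dot\Gamma\ge\chi|F||\dot v|$,
$$
\liminf_{\epsilon\to0}\Gamma(t_{J+1})\ge\Gamma(0)+c\sum_{j=1}^J|Y_j-y^*|.
$$
By Proposition 2(iii), we can fix $J$ so that the right side is positive.

On $[0,t_{J+1}]$, the function $y^0-y^*$ has $J+1$ zeros. Near each of them $w^0\ne0$, so $\dot y\to\dot y^0\ne0$ uniformly there. For small $\epsilon$, $h$ therefore has exactly $J+1$ zeros on this interval. A zero of $h$ separates any two consecutive extrema, so $T_{J+3}>t_{J+1}$. Thus $\mathcal O_{J+3}$ contains all small $\epsilon$. ∎

### Proof of Proposition 2

Starting from $w=0$ and $Y_n<y^*$, the solution enters $w>0$. There $y$ increases and
$$\frac{dw}{dy}=\frac{y^*-y}{\beta_py(y_u-y)}.$$
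So $w$ increases until $y=y^*$ and then decreases, with a divergent integral at $y_u$. It returns to zero exactly once, transversally, and integration gives (5). The same argument in $w<0$ gives (6), where the integral diverges at $\max\{0,y_p\}$.

For (iii), and for the next proof, we use the coordinate
$$x:=\operatorname{sgn}(h)\sqrt{2mH}=h+O(h^2).$$
It is an analytic diffeomorphism from $(0,1)$ onto $\mathbb R$. Put $r(x):=h/x$ and $f(x):=mF$. These functions are analytic, with $r>0$, $r(0)=1$ and $f(x)=\lambda x+O(x^2)$. Both (2) and (4) take the form
$$
\dot x=r(x)\big[\mu(z-z^*)-f(x)\big],\qquad \dot w=-r(x)\,x,\tag{12}
$$
with $z=\sigma(w/\eta)$ and $z=\mathbf 1_{w>0}$, respectively. This form is preserved by the reflection
$$(x,w,z,z^*)\mapsto(-x,-w,1-z,1-z^*),$$
with $r$ and $f$ reflected accordingly.

A *relay arc* is a solution of the differential equations in (4) between two consecutive zeros of $w$. Let $s_+:=\mu(1-z^*)$ and $s_-:=\mu z^*$. An arc in $w>0$ from $x=-a$ to $x=a'$ satisfies
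$$\int_{-a}^{a'}\frac{x\,dx}{s_+-f(x)}=0.$$
The primitive is $x^2/(2s_+)+\lambda x^3/(3s_+^2)+O(x^4)$, which is the square of an analytic local coordinate. So $a'$ is analytic at $a=0$, and
$$a'=a-\frac{2\lambda}{3s_+}a^2+O(a^3).$$
The duration $\int_{-a}^{a'}dx/(r\,(s_+-f))=2a/s_++O(a^2)$ is analytic there too. Both functions are smooth for $a>0$ by transversality. Arcs in $w<0$ obey the same formulas with $s_-$.

Label an endpoint of an arc by $(N,t)$, where $N=1/|x|$ and $t$ is the time. An arc with initial label $(N,t)$ has final label $(\Phi_\pm(N),\,t+\tau_\pm(N))$. For $N$ bounded away from zero, the expansions above give
$$
\begin{aligned}
\Phi_\pm&=N+\frac{2\lambda}{3s_\pm}+O(N^{-1}),&\qquad \Phi_\pm'&=1+O(N^{-2}),\\
\tau_\pm&=\frac{2}{s_\pm N}+O(N^{-2}),&\qquad \tau_\pm'&=-\frac{2}{s_\pm N^2}+O(N^{-3}).
\end{aligned}\tag{13}
$$
Let $(N_n,t_n)$ be the labels of $(y^0,w^0)$. Write $s_n,\Phi_n,\tau_n$ for the alternating data of the arc on $[t_n,t_{n+1}]$.

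The function
$$V^0:=H+B(\max\{w,0\}-z^*w)$$
has derivative $-hF$ along (4). Hence $\Phi_\pm(N)>N$ for all $N$, and continuity forces $N_n\to\infty$. The mean of the two steps $2\lambda/(3s_\pm)$ is $\nu$. Thus (13) gives first $N_n\asymp n+1$, and then
$$
N_n=\nu n+O(\ln(n+2)).\tag{14}
$$
Finally, $\ln(N_{n+1}/N_n)=\frac\lambda3(t_{n+1}-t_n)+O(N_n^{-2})$. Summing gives $t_n=(3/\lambda)\ln n+O(1)$, and in particular $t_n\to\infty$. ∎

### Proof of Proposition 3

We take $z_I(0)=0$ until Step 5. By Lemma 1, $(x,w)$ stays in a compact set independent of $\epsilon\le1$, so all solutions below are uniformly Lipschitz in time. Put
$$
\ell:=\epsilon^{9/10},\qquad \delta:=\frac{\pi^2\mu\eta^2}{6}.
$$

**Step 1: One switch.** Suppose that the trajectory enters the strip $|w|\le\ell$ at a point and time lying on a relay arc with final label $(N,t)$, where $c\le N\le C\epsilon^{-2/5}$. We claim that it crosses the strip in time $O(\epsilon^{1/2})$, and that it leaves on the relay arc with initial label
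$$
\Big(N-\lambda\delta N^4(1+O(\vartheta)),\ \ t+\delta N^3(1+O(\vartheta))\Big),\qquad \vartheta:=N^{-1}+\epsilon^{1/10}.\tag{15}
$$

By reflection we may assume $x>0$. With $E:=x^2/2$, equation (12) gives
$$
\frac{dE}{dw}=f-\mu(z-z^*),\qquad \frac{dt}{dw}=-\frac1h.
$$
The first derivative is bounded, and $\ell N^2=O(\epsilon^{1/10})$. Hence $x=N^{-1}(1+O(\epsilon^{1/10}))$ throughout the strip, both for the trajectory and for the relay solutions compared with it below. The crossing time is therefore $O(\ell N)=O(\epsilon^{1/2})$. Regarding $f$ and $h$ as functions of $E$, we have in this range
$$
\frac{df}{dE}=\lambda N(1+O(\vartheta)),\qquad \frac{d(1/h)}{dE}=-N^3(1+O(\vartheta)).\tag{16}
$$

Let $\rho(w):=\mu\eta\ln(1+e^{-|w|/\eta})$. This function is continuous and even, and $\rho'=\mu(\sigma(w/\eta)-\mathbf 1_{w>0})$ for $w\ne0$. Since $\int_0^\infty\ln(1+e^{-s})\,ds=\pi^2/12$,
$$
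\rho(\ell)=O(\epsilon^\infty),\qquad \int_{-\ell}^{\ell}\rho\,dw=\delta+O(\epsilon^\infty).
$$
Let $E_0(w)$ be the relay solution with the same entry point and time, and set $d:=E-E_0$. Then
$$
d(w)+\rho(w)=\rho(\ell)-\int_w^\ell\big[f(E)-f(E_0)\big]\,dw'.\tag{17}
$$
By (16),
$$\sup|d+\rho|\le\rho(\ell)+CN\big(\delta+2\ell\sup|d+\rho|\big).$$
Since $N\ell\to0$, we get $\sup|d+\rho|=O(N\delta)$, and so $\int_{-\ell}^\ell|d+\rho|\,dw=O(\vartheta\delta)$. Substituting this into (16) and (17) yields
$$
d(-\ell)=\lambda\delta N(1+O(\vartheta)),\qquad \int_{-\ell}^{\ell}\Big[\frac1{h(E)}-\frac1{h(E_0)}\Big]dw=\delta N^3(1+O(\vartheta)).
$$
The second quantity is the difference between the two exit times.

Now trace both exit points back to $w=0$ along the relay field. This multiplies their difference in $E$ by $1+O(\ell N)$. It changes their difference in time by $O(\ell\delta N^4)=O(\vartheta\delta N^3)$. Since $dN/dE=-N^3$, claim (15) follows.

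**Step 2: Accumulation over many switches.** Define
$$
\bar s:=\max\{s_+,s_-\},\qquad a_*:=\Big(\frac{\bar s\,\delta}{5\nu}\Big)^{1/5},\qquad n_*:=\frac1{\nu a_*},\qquad \bar n:=\lceil2n_*\rceil.
$$
Substitution shows that $2a_*=C_*\epsilon^{2/5}$. In particular, $\bar n\asymp\epsilon^{-2/5}$.

Number the exits from the strip by $n=0,1,\dots$. Let $(N_n+D_n,\ t_n+S_n)$ be the initial label of the relay arc through exit $n$. Since $w(0)=O(\epsilon)$ and $y_0\ne y^*$, exit $0$ occurs at a time $\asymp\ell$. Hence $D_0,S_0=O(\ell)$.

Suppose that $n<\bar n$ and $|D_n|\le N_n/2$. Outside the strip, the two vector fields in (12) differ by $O(e^{-\ell/\eta})=O(\epsilon^\infty)$. Apply Gronwall's inequality with the Lipschitz constant of the relevant smooth relay field. It shows that the trajectory stays within $O(\epsilon^\infty)$ of the arc, whose duration is bounded. The arc reaches $|w|\asymp N_n^{-2}\gg\ell$, and it returns to $|w|=\ell$ with $|\dot w|\ge c\epsilon^{2/5}$. So the trajectory re-enters the strip on an arc with final label
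$$
\big(\Phi_n(N_n+D_n),\ \ t_n+S_n+\tau_n(N_n+D_n)\big)+O(\epsilon^\infty).
$$
Step 1 now applies. Together with (13), it gives
$$
|D_{n+1}|\le\big(1+C(n+1)^{-2}\big)|D_n|+C\epsilon^2(n+1)^4.
$$
The product of the factors $1+C(n+1)^{-2}$ converges, so
$$|D_n|\le C\big(\ell+\epsilon^2(n+1)^5\big)=O(\epsilon^{2/5}N_n).$$
For small $\epsilon$, this closes the induction for all $n\le\bar n$.

We next compute the leading terms. Let $\vartheta_n:=\frac{\ln(n+2)}{n+1}+\epsilon^{1/10}$. By (13)–(15) and the bound just obtained,
$$
D_{n+1}-D_n=-\lambda\delta\nu^4(n+1)^4(1+O(\vartheta_n))+O\big(\ell(n+1)^{-2}\big).
$$
Summing gives $D_n=-\frac15\lambda\delta\nu^4n^5(1+O(\vartheta_n))+O(\ell)$.

The increment of $S_n$ consists of the delay in (15) and the change $\tau_n(N_n+D_n)-\tau_n(N_n)$ in the duration of the arc. Using (13) again,
$$
S_{n+1}-S_n=\delta\nu^3(n+1)^3\Big(1+\frac{2\lambda}{5\nu s_n}\Big)(1+O(\vartheta_n))+O\big(\ell(n+1)^{-2}\big).
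$$
The two alternating values of $2\lambda/(5\nu s_n)$ have mean $3/5$. On summation, the errors total
$$O\big(\ell+\epsilon^2\bar n^3\ln\bar n+\epsilon^{21/10}\bar n^4\big)=O(\epsilon^{1/2}).$$
We conclude that
$$
S_n=\bar S_n+O(\epsilon^{1/2}),\qquad \bar S_n:=\tfrac25\delta\nu^3n^4=\frac{2a_*}{\bar s}\Big(\frac n{n_*}\Big)^4\qquad(n\le\bar n).\tag{18}
$$

**Step 3: The largest error up to wave $\bar n$.** The arc through exit $n$ and the $n$-th arc of $y^0$ have initial points and durations that differ by $O(|D_n|/N_n^2)=O(\epsilon^{4/5})$. The trajectory follows the former arc up to $O(\epsilon^\infty)$, except during a time $O(\epsilon^{1/2})$ at either end. By (18) and the uniform Lipschitz bound,
$$
y^\epsilon(t+\bar S_n)=y^0(t)+O(\epsilon^{1/2})\qquad(t_n\le t\le t_{n+1},\ n<\bar n).
$$
Let $\bar t:=t_{\bar n}+\bar S_{\bar n}$. The intervals $[t_n+\bar S_n,\ t_{n+1}+\bar S_n]$ cover $[0,\bar t\,]$ except for gaps, each of length $O(\epsilon^{4/5})$. Therefore
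$$
\sup_{t\le\bar t}|y^\epsilon-y^0|=\max_{n<\bar n}R_n+O(\epsilon^{1/2}),\qquad R_n:=\max_{t_n\le t\le t_{n+1}}|y^0(t+\bar S_n)-y^0(t)|.
$$

For $t\ge t_n$, we have $|y^0-y^*|\le N_n^{-1}+O(N_n^{-2})$ and $|\dot y^0|\le\bar s+O(N_n^{-1})$. Also $R_0=0$. For $1\le n<\bar n$, (14) and (18) give
$$
R_n\le2a_*\min\Big\{\frac{n_*}n,\ \Big(\frac n{n_*}\Big)^4\Big\}\Big(1+\frac{C\ln(n+2)}n\Big)\le2a_*\Big(1+\frac{C\ln n_*}{n_*}\Big).
$$

For the reverse inequality, choose $n$ with $|n-n_*|\le2$ and $s_n=\bar s$. Then both $\bar S_n$ and $t_{n+1}-t_n$ equal $(2a_*/\bar s)(1+O(n_*^{-1}\ln n_*))$. Taking $t=t_n$ gives
$$
R_n\ge|Y_{n+1}-Y_n|-O(a_*n_*^{-1}\ln n_*)=2a_*-O(a_*n_*^{-1}\ln n_*).
$$
Since $a_*n_*^{-1}\ln n_*=o(\epsilon^{1/2})$, the supremum over $[0,\bar t\,]$ is $2a_*+O(\epsilon^{1/2})$.

**Step 4: Later times.** At exit $\bar n$ we have $\eta K=O(\ell)$, and hence
$$mV=\tfrac12x^2+O(\ell)=(1+o(1))\,a_*^2/8.$$
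This exit occurs within $O(\epsilon^{1/2})$ of $\bar t$, and $V$ is nonincreasing. Thus $|y^\epsilon-y^*|\le(\frac12+o(1))a_*$ for all $t\ge\bar t$. The same bound holds for $y^0$, because $\bar t\ge t_{\bar n}$. The error after $\bar t$ is therefore at most $(1+o(1))a_*$, which is smaller than the value found in Step 3. This proves (7) when $z_I(0)=0$.

**Step 5: The case $z_I(0)\in(0,1)$.** Here $z_I(t)\le Ce^{-ct/\epsilon}$. The expressions for $\dot p$, $\dot w$ and $\dot V$ acquire additional terms $O(z_I)$, whose integrals are $O(\epsilon)$. The trajectory therefore still lies in a fixed compact set, and $w(t)=(y^*-y_0)t+O(\epsilon+t^2)$. So exit $0$ again occurs at a time $\asymp\ell$, with $D_0,S_0=O(\ell)$. From then on, $z_I$ and its remaining integral are $O(\epsilon^\infty)$. These terms are absorbed by the errors in Steps 1–4. ∎

### Proof of Proposition 4

Let $\tilde p:=p-p^*$ and $\tilde v:=v-v^*$, and put
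$$
G:=\eta BK,\qquad Q:=\eta B\tilde v\,(z-z^*),\qquad q:=\eta\,\tilde p\,\tilde v.
$$
As a function of $\tilde v$, $K$ is convex, has a nondegenerate zero minimum at $0$, and grows linearly at both ends. Moreover, $\tilde vK'-K$ is bounded. These properties give
$$
G\le Q\le CG,\qquad Q=G+O(\eta),\qquad Q=2G+O(G^{3/2}\eta^{-1/2}),\qquad \eta|\tilde v|\le C\big(G+\sqrt{\eta G}\big).\tag{19}
$$
For $V,\eta\le1$, Taylor expansion and (19) give
$$
hF=2\lambda H+O(V^{3/2}),\qquad \tilde ph=2H+O(V^{3/2}),\qquad \eta\tilde vF=\lambda q+O(V^{3/2}),
$$
as well as $|q|\le CV(\sqrt V+\sqrt\eta)$.

By (2), $\dot q=Q-\eta\tilde vF-\tilde ph$. Hence the modified energy $W_\theta:=V-\theta q$ satisfies
$$
\dot W_\theta=-2(\lambda-\theta)H-\theta Q+\theta\lambda q+O(V^{3/2}).\tag{20}
$$
We use the two values $\theta=2\lambda/3$ and $\theta=\lambda/2$. By (19) and (20), there is $V_1>0$ such that, for both values and whenever $V,\eta\le V_1$,
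$$
V/2\le W_\theta\le2V,\qquad \dot W_\theta\le-cW_\theta.\tag{21}
$$
In the same region, the second and third relations in (19) give, respectively,
$$
\frac d{dt}\ln W_{2\lambda/3}=-\frac{2\lambda}3+O\Big(\sqrt V+\frac\eta V\Big),\qquad \frac d{dt}\ln W_{\lambda/2}=-\lambda+O\Big(\sqrt{V/\eta}\Big).\tag{22}
$$

Fix a time $t'$ at which the relay energy $V^0$ lies in $(0,V_1)$. Proposition 3 gives $V(t')\to V^0(t')$ as $\epsilon\to0$, so $V\asymp1$ on $[0,t']$. For small $\epsilon$, let $t''>t'$ be the time at which $V=\eta$. By (21), the integrals
$$
\int_{t'}^{t''}\Big(\sqrt V+\frac\eta V\Big)dt\qquad\text{and}\qquad\int_{t''}^\infty\sqrt{V/\eta}\;dt
$$
are bounded independently of $\epsilon$.

Integrating the first equation in (22) gives $V\asymp e^{-2\lambda t/3}$ on $[0,t'']$. In particular, $e^{\lambda t''}\asymp\eta^{-3/2}$. The second equation then gives
$$V\asymp\eta\,e^{-\lambda(t-t'')}\asymp\eta^{-1/2}e^{-\lambda t}\qquad(t\ge t'').$$
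Together these say that $V(t)\asymp g_\epsilon(t)^2$ for all $t\ge0$.

The upper bounds in (9) follow from $h^2\le CV$. For the lower bound, recall that $B(z-z^*)=F$ at $T_n$. If $|h|$ is below a small fixed constant, this gives $G=O(\eta h^2)$ and hence $V\asymp h^2$. Otherwise both $V$ and $h^2$ are of order one. In either case, $A_n^2\asymp V(T_n)\asymp g_\epsilon(T_n)^2$. ∎
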